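\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}[2]{\begin{center}\fbox{\parbox{0.94\textwidth}{\small #1\begin{enumerate}\setlength{\itemsep}{0pt}#2\end{enumerate}}}\end{center}}

\begin{document}
\title{Budget Feasible Mechanisms for Monotone Submodular Valuations\\ under Matroid and $p$-Extendible Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer with a hard budget and a monotone submodular valuation procures items from sellers whose costs are private. Jalaly and Tardos gave a polynomial time, universally truthful, budget feasible mechanism for this problem with approximation ratio 5, and Han and Lu recently obtained 3.796. Both results assume that the buyer may purchase any set she can afford.

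We remove this assumption. If the winners must be independent in an arbitrary matroid, we obtain ratio $2\sqrt e+\eps$, which is below $3.30$ for small $\eps$. More generally, for every $p$-extendible system, such as an intersection of $p$ matroids, we obtain $(p+1)e^{1/(p+1)}+\eps\le p+2.3+\eps$. The best earlier guarantee we know for such constraints is $138(p+10)$, and polynomially many queries cannot beat $p+1/2$ even when costs are public. We make no large market assumption. The mechanism is randomized and universally truthful, and it respects the budget in every outcome. It uses value and independence oracles. Its running time is polynomial for fixed $p$ and $\eps>0$, with a very large exponent.
\end{abstract}

\section{Introduction}
In budget feasible mechanism design, which goes back to Singer \cite{Sin10}, a buyer wants a valuable set of items and must keep her payments within a budget while giving the sellers a reason to reveal their costs. The standard example is a requester who hires workers. Such a requester often faces other limits too: there may be a quota for each type of worker, or each hired worker may need a task of his own.

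Jalaly and Tardos \cite{JT} proved that monotone submodular valuations admit a universally truthful 5-approximation in polynomial time when the budget is the only constraint. We extend their theorem to every matroid constraint, with a smaller constant. For $p$-extendible constraints, our ratio is within an additive constant of the best that polynomially many queries allow.

\paragraph{Our Model}
Each seller $i\in N=[n]$ owns one item and has a private cost $c_i\ge0$. A winner's utility is his payment minus his cost, and a loser's utility is zero. The buyer has a budget, scaled to 1, and a public monotone submodular valuation $v$ with $v(\emptyset)=0$. The winners must form an independent set of a public $p$-extendible system $\I$ (Section \ref{sec:prelim}). The benchmark ignores incentives and computation:
\[
V=\max\{v(S): S\in\I,\ c(S)\le1\}.
\]
A mechanism has ratio $R$ if the expected value of its winners is at least $V/R$. We require truthfulness, individual rationality, budget feasibility and independence of the winners for every outcome of the random choices.

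\paragraph{Our Contribution}
The main result, Theorem \ref{thm:main}, is a mechanism with ratio $(p+1)e^{1/(p+1)}+\eps$. Table \ref{tab} compares it with earlier work.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Budget only & Matroid & $p=2$ & $p$-extendible\\
\hline
Previous work & 5 \cite{JT}, 3.796 \cite{HL} & \multicolumn{3}{c|}{$138(p+10)$ \cite{AKS}}\\
\hline
Theorem \ref{thm:main} & 3.30 & 3.30 & 4.19 & $p+2+\frac{0.6}{p+1}$\\
\hline
Lower bound & 2 \cite{CGL} & 2 \cite{CGL} & 2.54 \cite{FHK} & $p+\frac12$ \cite{FHK}\\
\hline
\end{tabular}
\caption{\small Ratios of universally truthful mechanisms for monotone submodular valuations that run in polynomial time for fixed $p$. The first column is the case of the free matroid, for which our constant is not optimized.}
\label{tab}
\end{table}

\begin{itemize}
\item In Section \ref{sec:core} we design two auctions for sellers with additive weights, in a setting where unspent money buys a divisible \emph{filler}. Together they guarantee a value that decays exponentially in the sellers' total cost, for all costs up to the budget.
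\item In Section \ref{sec:main} we reduce the general problem to these auctions. A constant number of large sellers are chosen by enumeration, so they do not suffer the factor $p+1$ of the greedy algorithm. The small sellers are chosen greedily and serve as the filler. The difficulty is that one small seller can change a greedy run completely. We make the choice among runs insensitive to such changes.
\item In Section \ref{sec:app} we apply the theorem to hiring with quotas and matching constraints.
\end{itemize}

The result has limitations. The exponent of the running time grows extremely fast with $1/\eps$. The mechanism is randomized and uses sealed bids, whereas \cite{HL} gives a deterministic clock auction in linear time. We do not treat non-monotone valuations or general $p$-systems.

\paragraph{Related Work}
With the budget as the only constraint, Singer's constant \cite{Sin10} was reduced to 7.91 by Chen, Gravin and Lu \cite{CGL}, who also proved a lower bound of 2 for universally truthful mechanisms. Jalaly and Tardos \cite{JT} obtained 5 in polynomial time, 4 in exponential time, and 2.58 in large markets. Deterministic clock auctions then reached 4.75 \cite{BGGST}, 4.45 \cite{HWHC} and 3.796 \cite{HL}. For additive valuations, Gravin, Jin, Lu and Zhang \cite{GJLZ} achieved the optimal ratio 2.

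The closest work on additional constraints is by Amanatidis, Kleer and Sch\"afer \cite{AKS}. They give $O(p)$-approximate mechanisms for the wider class of $p$-systems, including non-monotone valuations. Additive valuations with matroid constraints were studied in \cite{ABM,LMSZ}. Feldman, Harshaw and Karbasi \cite{FHK} showed that polynomially many value and independence queries cannot approximate the maximum of a monotone submodular function over a $p$-extendible system within any constant below $(1-e^{-1/p})^{-1}\ge p+\frac12$. This bound applies to our problem when all costs are zero.

We borrow several tools. The auction of Section \ref{sec:clock} follows the two stages of \cite{GJLZ}, namely pruning and then a random price for the heaviest seller, with a different price distribution. We recall the idea of maximizing a value discounted by a product over the sellers' costs from the preprint \cite{Comp}, which concerns mechanisms without a time bound. We cite that work from memory and use none of its results. Greedy selection with a density threshold appears in \cite{BV}. We also adapt sample-and-prune \cite{KMVV}, color coding \cite{AYZ}, distance to instability \cite{DL}, and the random rounding behind consensus estimates \cite{GH}.

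\section{Preliminaries}\label{sec:prelim}
For a set function $f$ write $f(T\mid S)=f(S\cup T)-f(S)$. For a vector $w$ write $w(S)=\sum_{i\in S}w_i$. We often use the following consequence of submodularity. If the elements of a set are ordered and each is given its marginal value over its predecessors, then every subset is worth at least the sum of its members' marginals.

A downward closed family $\I$ is \emph{$p$-extendible}, for an integer $p\ge1$, if whenever $S\subseteq T\in\I$ and $S+i\in\I$, there is $Y\subseteq T\setminus S$ with $|Y|\le p$ and $(T\setminus Y)+i\in\I$. Matroids are 1-extendible, matchings are 2-extendible, and intersections of $p$ matroids are $p$-extendible \cite{Mes}. Inserting the elements of $S\setminus T$ one at a time gives
\begin{equation}\label{eq:ext}
S,T\in\I\ \Longrightarrow\ S\cup(T\setminus Y)\in\I\ \text{ for some } Y\subseteq T\setminus S \text{ with } |Y|\le p\,|S\setminus T|.
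\end{equation}

We discard every seller who bids more than 1 or has $\{i\}\notin\I$. Let $\mu$ be the largest value of a single remaining item. Then $\mu\le V\le n\mu$, and we may assume $\mu>0$. Oracle calls, elementary operations on reals, and draws of random reals take unit time.

\begin{theorem}[\cite{Mye}]\label{thm:myerson}
Suppose that a deterministic allocation rule is monotone: a winner who lowers his bid still wins. Paying each winner the supremum of his winning bids, and losers nothing, gives a truthful and individually rational mechanism.
\end{theorem}

Our mechanism rounds bids up to a finite grid in $[0,1]$ that contains 1. A \emph{proposal rule} maps grid bids $c$ to a set $W(c)\in\I$ and nonnegative offers $q_i(c)$, $i\in W(c)$, of total at most 1. It need not be monotone. Its \emph{filter} declares $i$ a winner if
\[
i\in W(c_i',c_{-i})\ \text{ and }\ q_i(c_i',c_{-i})\ge c_i\qquad\text{for every grid point } c_i'\le c_i .
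\]

\begin{lemma}\label{lem:filter}
With threshold payments, the filter of any proposal rule is truthful, individually rational and budget feasible, and its winners are independent.
\end{lemma}
\begin{proof}
Lowering $c_i$ removes some of the conditions and weakens the others, so Theorem \ref{thm:myerson} applies. The threshold of a winner $i$ is a grid point $\tau_i\ge c_i$ at which he wins. The condition for the bid $\tau_i$, with $c_i'=c_i$, gives $q_i(c)\ge\tau_i$. The winners form a subset of $W(c)$, so they are independent and are paid at most 1.
\end{proof}

\section{Parameterized Auctions with a Filler}\label{sec:core}
An instance in this section has a parameter $\kappa\ge2$, a set $J$ of bidders with public weights $w_i\ge0$ and private costs $c_i\in[0,1]$, and a public amount $x\ge0$ of filler. An auction chooses winners $A\subseteq J$ and prices $\pi_i\ge c_i$ for them, with $\pi(A)\le1$. Its \emph{yield} is
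\[
w(A)+\min\{x,\,1-\pi(A)\}.
\]
The auction is \emph{rigid} if, for fixed random choices, a winner who lowers his cost changes neither the winners nor their prices. We assume
\begin{equation}\label{eq:supply}
w(J)+\kappa x\ge\kappa ,
\end{equation}
and aim for expected yield $e^{-\gamma/\kappa}$, where $\gamma=c(J)$.

If $x\ge1$ we buy from nobody. Otherwise put $y=1-x$, delete the bidders of weight zero, and scale the weights down so that $w(J)=\kappa y$. These steps only make the goal harder. If now some $w_i\ge1$, we buy from the first such bidder at price 1. In the rest of the section, $0<w_i<1$ for all $i$. The choice of auction depends on $y$.

\subsection{The Posted Price Auction}
Suppose $y\le0.472$, so that filler is plentiful. Let $f^*=\ln(1/x)/y$. The quantity $(f^*-1)/y=\frac12+\frac y3+\frac{y^2}4+\cdots$ increases with $y$ and is below $0.749$ at $y=0.472$. Hence $1<f^*\le1+\frac34y$, and the following function is positive:
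\[
\Gamma(f)=\begin{cases}y(2-f)&0\le f\le1,\\ y+1-f&1<f\le f^*.\end{cases}
\]

\mech{\textsc{Posted-Price}$(\kappa,w,x)$}{
\item Draw $f\in[0,f^*]$ with density $ye^{-yf}/\Gamma(f)$. With the remaining probability, let $f=1$.
\item Offer each bidder $i$ the price $\min\{1,fw_i\}$.
\item If the accepted prices total at most 1, buy from all who accepted. Otherwise buy from the first subset of them, in a fixed order, whose total price lies in $[\frac12,1]$.}

The subset in step 3 exists. Either one accepted price is at least $\frac12$, or we can add accepted prices until their total first reaches $\frac12$.

\begin{lemma}\label{lem:posted}
For $y\le0.472$, \textsc{Posted-Price} is well defined and rigid, and its expected yield is at least $e^{-\gamma/\kappa}$.
\end{lemma}
\begin{proof}
We first check that the density has mass at most 1. On $[0,1]$ it is the product of the decreasing function $e^{-yf}$ and the increasing function $1/(2-f)$. By Chebyshev's integral inequality, its mass there is at most $\ln2\cdot(1-e^{-y})/y$. On $[1,f^*]$ its mass is at most $ye^{-y}\ln4$. For $y\le\frac12$ we have $(1-e^{-y})/y\le1-0.4y$ and $e^{-y}\le1-0.78y$. So the total is at most
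\[
\ln2\cdot(1+1.6y-1.56y^2)\le1.411\ln2<1 .
\]
The auction is rigid because it uses the costs only through the bidders' answers.

Fix $f$. Let $P=\pi(A)$, and let $\phi$ be the fraction of $w(J)$ held by the bidders who accept. The yield is $x+G$, where $G=w(A)-(P-y)^+$. We claim that $G\ge\phi\,\Gamma(f)$.
\begin{itemize}
\item If $P<y$, then $P<\frac12$, so everyone who accepted wins. Thus $G=\phi\kappa y\ge\phi\,\Gamma(f)$.
\item If $P\ge y$, then $w(A)\ge P/f$ gives $G\ge y+P(1/f-1)$. For $f\le1$ this is at least $y+y(1-f)$. For $f>1$ it is at least $y-(f-1)$, since $P\le1$. In both cases $G\ge\Gamma(f)$.
\end{itemize}
Bidder $i$ accepts whenever $f\ge c_i/w_i$, and $e^{-yf^*}=x$. By the choice of density and Jensen's inequality,
\[
\E[G]\ge\sum_{i\in J}\frac{w_i}{\kappa y}\bigl(e^{-yc_i/w_i}-x\bigr)\ge e^{-\gamma/\kappa}-x.\qedhere
\]
\end{proof}

\subsection{The Clock Auction}\label{sec:clock}
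Suppose $y>0.472$. The auction keeps a rate $\rho$, a set $S$ of active bidders with current prices $w_i/\rho$, and an amount $x'\in\{x,0\}$ of filler for which it reserves money. Throughout, $t$ is the heaviest member of $S$, with ties broken by index, and
\[
T=S\setminus\{t\},\qquad a=w_t/\rho,\qquad d=(x'+w(T))/\rho .
\]
If $S$ is empty, then $a=0$ and $T=\emptyset$.

\mech{\textsc{Clock}$(\kappa,w,x)$}{
\item Let $\rho=\max\{x,\max_iw_i\}$, $S=\{i:c_i\le w_i/\rho\}$ and $x'=x$.
\item While $d>1$, raise $\rho$ continuously. Remove a bidder from $S$ when his price is about to fall below his cost. Removals occur one at a time, by index, and $d>1$ is tested after each.

When $\rho$ first reaches 1 with $d>1$, look for a subset of $S$ with weight in $[y,1]$. If there is one, buy from the first such subset at prices $w_i$ and halt. Otherwise set $x'=0$ and continue.
\item If $a=0$ or $d=0$, buy from $S$ at the current prices and halt.
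\item Let $\delta=a+d-1$. Draw $\omega$ uniformly from $[0,1]$, let $Q=\min\{\delta,(\omega-1+d)^+\}$, and offer $t$ the price $a-Q$.
\item If $t$ refuses, buy from $T$ at the current prices. If $t$ accepts, buy from him, multiply the prices in $T$ by $(1-a+Q)/d$, and buy from those who accept the new prices.}

The inequalities $a\le1\le a+d$ hold initially and are preserved. Indeed, after a removal the new value of $a+d$ is at least the old value of $d$. When $x'$ is reset we have $w(T)>y$, and so $w(T)>1$, because no subset has weight in $[y,1]$. It follows that $0\le\delta\le\min\{a,d\}$ in step 4. Prices never rise, and the payments total at most 1. A winner has accepted every price shown to him, so the auction is rigid.

The next lemma describes the last three steps. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:last}
Suppose that \textsc{Clock} reaches step 3. Let
\[
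U=a+d-c(S),\qquad K=w(A)/\rho+\min\{x'/\rho,\,1-\pi(A)\}.
\]
Then $\E[K]\ge\frac12e^{U/2}$. If $x'=0$, then also $\E[K]\ge\frac12+\frac38U$.
\end{lemma}

\begin{lemma}\label{lem:clock}
For $y>0.472$, the expected yield of \textsc{Clock} is at least $e^{-\gamma/\kappa}$.
\end{lemma}
\begin{proof}
If the auction halts in step 2, the yield is 1. Otherwise let $\rho$ be the final rate and $U_0=w(S)/\rho-c(S)\ge0$. Every bidder outside $S$ has $c_i\ge w_i/\rho$, so
\begin{equation}\label{eq:surplus}
U_0\ge\kappa y/\rho-\gamma .
\end{equation}

\emph{Case 1: $x'$ was never reset.} Then $\rho\le1$, so the yield is at least $\rho K$. Since $\kappa\ge2$,
\[
\frac U2\ge\frac{x}{2\rho}+\frac{U_0}{\kappa}\ge\frac{1-x/2}{\rho}-\frac\gamma\kappa .
\]
We have $\rho e^{z/\rho}\ge ez$ for all $z$. By Lemma \ref{lem:last}, the expected yield is at least $\frac e2(1-\frac x2)e^{-\gamma/\kappa}$. This suffices because $x<0.528<2-4/e$.

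\emph{Case 2: $x'$ was reset.} Then $\rho\ge1$ and $U=U_0\in[0,\kappa y/\rho]$. We first show $\kappa y\ge\frac43$. Otherwise $y<\frac23$, and at the reset $w(T)>1$ forces $w_t<\frac13<x$. Adding the members of $T$ one at a time would then produce a weight in $[y,1]$, a contradiction.

Here $\pi(A)\le w(A)/\rho=K$. So the yield is at least $\rho K+x(1-\pi(A))\ge x+(\rho-x)K$. By Lemma \ref{lem:last} and \eqref{eq:surplus}, it is enough to show
\[
x+(\rho-x)\Bigl(\frac12+\frac38U\Bigr)\ge e^{U/\kappa-y/\rho}.
\]
The left side is linear in $U$ and the right side is convex, so we check the two endpoints. At $U=0$,
\[
\frac{\rho+x}{2}\ge\frac{\rho}{\rho+y}\ge e^{-y/\rho},
\]
because $(\rho+x)(\rho+y)-2\rho=\rho(\rho-1)+xy\ge0$. At $U=\kappa y/\rho$ the right side is 1, and the left side is at least
\[
x+\frac{(\rho-x)(\rho+1)}{2\rho}=1+\frac{(\rho-1)(\rho+x)}{2\rho}\ge1.\qedhere
\]
\end{proof}

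Let \textsc{Core} be the auction that handles the trivial cases as above, and otherwise runs \textsc{Posted-Price} or \textsc{Clock} according to $y$. This choice does not depend on the costs. Lemmas \ref{lem:posted} and \ref{lem:clock} give the following theorem.

\begin{theorem}\label{thm:core}
For $\kappa\ge2$ and every instance satisfying \eqref{eq:supply}, \textsc{Core} is rigid and has expected yield at least $e^{-c(J)/\kappa}$ for every $c\in[0,1]^J$.
\end{theorem}

\section{A $(p+1)e^{1/(p+1)}+\eps$ Approximation Mechanism}\label{sec:main}
From now on $\kappa=p+1$ and $R=\kappa e^{1/\kappa}$. Let $\eps>0$ be sufficiently small in terms of $p$, with $1/\eps$ an integer. For an integer $k\ge1$, define in order
\[
\eta=\frac{\eps}{4\kappa^2k},\quad L=k+3,\quad \alpha=\frac{\eps\eta}{\kappa M^2},\quad
\Delta=\Bigl\lceil\frac{16\kappa LM^2}{\eps\alpha}\Bigr\rceil,\quad g=\frac\Delta\eps,\quad \eta'=\frac{\eta}{g^2},
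\]
\[
k^+=k+\eps^{-1}\bigl(pg^2+1/\eta'+g^2/\eps\bigr).
\]
Here $M$ is a bound on the number of signatures, specified below, which depends only on $p$, $\eps$ and $k$. Let $k_0=1$ and $k_{j+1}=k_j^+$. The mechanism draws $j$ uniformly from $\{0,\dots,1/\eps-1\}$ and uses $k=k_j$. Its bid grid consists of the multiples of $\eta'/n$ in $[0,1]$. Below, $c$ denotes the truthful bids rounded up to this grid, while $V$ refers to the true costs.

\paragraph{Large and small sellers.}
Put each seller in a sample $Z$ independently with probability $\eps$. Let $\theta=\mu/g$, and define
\[
F(S)=\min_{Y\subseteq S\cap Z}\bigl\{v(S\setminus Y)+\theta|Y|\bigr\}.
\]
This is the convolution of $v$ with a nonnegative modular function, so it is monotone and submodular \cite{Lov}. We have $F\le v$, with equality on sets disjoint from $Z$. The purpose of $F$ is to cap the marginal value of each sampled seller at $\theta$. We can then drop a few of them cheaply when they conflict with other winners.

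\mech{\textsc{Split}}{
\item Let $D=\emptyset$. Go through the sellers with $c_i\le\eta'$ by index. Call $i$ \emph{promising} if $|D|<g^2$, $D+i\in\I$, and
$\min_{Y\subseteq D}\{v((D\setminus Y)+i)+\theta|Y|\}\ge\theta(|D|+1)$.
Add $i$ to $D$ if he is promising and $i\in Z$.
\item Call a seller $i\notin Z$ \emph{small} if $|D|=g^2$ or $F(i\mid D)<\theta$, and \emph{large} otherwise.}

By induction, $F(D)=\theta|D|$ throughout. For $i\notin Z$, the last test in step 1 therefore says $F(i\mid D)\ge\theta$. The final set $D$ is independent and costs at most $\eta$, so $F(D)\le V$. In particular, $|D|=g^2$ implies $\mu\le V/g$. In either case,
\begin{equation}\label{eq:small}
F(i\mid D)\le V/g\qquad\text{for every small seller }i .
\end{equation}
The output of \textsc{Split} does not change when a member of $D$, or a remaining seller outside $Z$, lowers his bid. We also give every seller an independent uniform color from $[k^2/\eps]$.

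\begin{lemma}\label{lem:split}
With probability at least $1-4\sqrt\eps$ over $k$, $Z$ and the colors, there are a set $H^*\in\I$ of at most $k$ large sellers with distinct colors and a set $O^*$ of small sellers such that
\[
D\cup O^*\in\I,\qquad c(H^*)+c(O^*)\le1+\eta',\qquad F(D\cup H^*\cup O^*)\ge(1-2\sqrt\eps)V .
\]
\end{lemma}
\begin{proof}
Order an optimal set $O$ greedily by marginal value under $v$, and let $m_i$ be the marginal of $i$ in this order. Call the first $k$ elements the head, those after position $k^+$ the tail, and the rest the middle. Every tail element has $m_i\le V/k^+$. By \eqref{eq:ext}, there is $Y_0\subseteq O$ with $|Y_0|\le pg^2$ and $D\cup(O\setminus Y_0)\in\I$. Let $H^*$ be the large sellers in the head, and let $O^*$ be the small sellers in the tail outside $Y_0$. The independence and cost conditions hold. The head has distinct colors with probability at least $1-\eps$.

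Let $\nu$ be the number of promising sellers. Each of them lies in $Z$ with probability $\eps$, independently of the earlier steps, so $\E[\nu\mid k]\le g^2/\eps$. A large seller in $O\setminus Y_0$ with $c_i\le\eta'$ was promising at his turn, by submodularity of $F$. At most $1/\eta'$ members of $O$ have $c_i>\eta'$. Hence $O^*$ and the unsampled part of the head are together worth at least $V-\Lambda$, where
\[
\Lambda=m(O\cap Z)+m(\text{middle})+(pg^2+1/\eta'+\nu)\,V/k^+ .
\]
Each term has expectation at most $\eps V$. For the second, note that the $1/\eps$ possible middles are disjoint. By Markov's inequality, $\Lambda\le\sqrt\eps\,V$ with probability at least $1-3\sqrt\eps$. Finally, by \eqref{eq:small}, the small sellers in the head add at most $kV/g\le\eps V$ to the $F$-value of any superset of $D$. So $F(D\cup H^*\cup O^*)\ge V-\Lambda-\eps V$.
\end{proof}

We denote the event of Lemma \ref{lem:split} by $\mathcal E$.

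\paragraph{Plans and their scores.}
A \emph{rate} is a number $r=(1+\eps)^h\mu/(4\kappa)\le n\mu$, where $h\ge0$ is an integer.

\mech{\textsc{Greedy}$(r)$}{
\item Let $X$ be the empty sequence.
\item While some small seller $i$ has received no offer and satisfies $D\cup X+i\in\I$, take such a seller with largest $F(i\mid D\cup X)$, breaking ties by index. Offer him the price $F(i\mid D\cup X)/r$, and append him to $X$ if $c_i$ is at most this price.
\item Return $X_r=X$.}

A \emph{plan} is a pair $(H,r)$, where $r$ is a rate and $H\in\I$ is a possibly empty set of at most $k$ large sellers with distinct colors. The plan is \emph{valid for} a sequence $X$ if
\begin{equation}\label{eq:valid}
F(D\cup X\cup H)+p\,F(X\mid D)\ge(\kappa+\eps)\,r .
\end{equation}
We also consider hypothetical runs of \textsc{Greedy}$(r)$ in which some sellers are \emph{forced}: each gives a prescribed answer, accept or refuse, regardless of his bid. The \emph{depth} of a plan is the least number of sellers that must be forced to make it invalid for the output, capped at $\Delta$. It is $\Delta$ if no forcing makes the plan invalid. Thus a plan has positive depth exactly when it is valid for $X_r$.

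Let the \emph{level} $\hat c_i$ be $c_i$ rounded up to a multiple of $\eta$. The \emph{score} of a plan is
\[
b(H,r)=r\cdot\frac{\operatorname{depth}(H,r)}{\Delta}\cdot e^{-\hat c(H)/\kappa}.
\]

\begin{lemma}\label{lem:good}
On $\mathcal E$, some plan has score at least $e^{-2\eps}(1-3\sqrt\eps)V/R$, which is at least $V/(2\kappa)$.
\end{lemma}
\begin{proof}
Let $\beta=c(O^*)$ and $V'=(1-3\sqrt\eps)V$. Let $r$ be the largest rate that is at most $V'/(\kappa+\eps+\beta)$. This quotient lies in $[\mu/(4\kappa),n\mu]$, so $r$ is within a factor $1+\eps$ of it. We show that $(H^*,r)$ has depth $\Delta$.

Let $X$ be the output of a run with fewer than $\Delta$ forced sellers. We bound the sum of $F(i\mid D\cup X)$ over $i\in O^*\setminus X$. Sellers who refused without being forced contribute at most $r\beta$. Forced sellers contribute at most $\Delta V/g=\eps V$.

For sellers who received no offer we use the standard charging argument for the greedy algorithm. Let $X^h$ be the first $h$ members of $X$. Let $B_h$ be the set of $i\in O^*$ who never received an offer and have $D\cup X^h+i\notin\I$. Applying \eqref{eq:ext} to $D\cup X^h$ and $D\cup O^*$ gives $|B_h|\le ph$. Every member of $O^*$ without an offer lies in $B_{|X|}$. A member of $B_h\setminus B_{h-1}$ was available when the $h$-th member of $X$ was chosen, so his marginal is at most that member's. The marginals along $X$ are nonincreasing. These sellers therefore contribute at most $p\,F(X\mid D)$.

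By monotonicity and submodularity,
\[
F(D\cup X\cup H^*)+p\,F(X\mid D)\ge F(D\cup H^*\cup O^*)-\eps V-r\beta\ge V'-r\beta\ge(\kappa+\eps)r .
\]
So the depth is $\Delta$. Now $\hat c(H^*)\le1-\beta+\eps$ and $\kappa+\eps+\beta\le\kappa e^{(\eps+\beta)/\kappa}$. Hence
\[
b(H^*,r)\ge\frac{V'e^{-(1-\beta+\eps)/\kappa}}{(1+\eps)\,\kappa\, e^{(\eps+\beta)/\kappa}}\ge\frac{e^{-2\eps}V'}{R}.
\]
The last claim follows from $R\le\kappa\sqrt e$.
\end{proof}

\paragraph{The mechanism.}
Each plan $(H,r)$ defines an instance of \textsc{Core}, as follows.
\begin{itemize}
\item Let $Y$ be the first subset of $D\cup X_r$, in a fixed order, such that $|Y|\le pk$ and $H\cup((D\cup X_r)\setminus Y)\in\I$. It exists by \eqref{eq:ext}.
\item Put each member of $X_r$ in block $\lfloor P/\eta\rfloor$, where $P$ is the total price of his predecessors. Among blocks $0,\dots,2/\eta-1$, \emph{drop} those that meet $Y$. Let $X^\circ$ be the sequence formed by the rest of these blocks. The filler $x$ is the total price of $X^\circ$, rounded down to a multiple of $\eta$ and capped at 1.
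\item Bidder 0 stands for $D\setminus Y$. He has cost $\eta$ and weight $\theta|D\setminus Y|/r$.
\item Each $i\in H$ is a bidder, indexed by his color, with cost $\hat c_i$. His weight is $1/r$ times his $F$-marginal over $D$, $X_r$ and the members of $H$ of smaller color.
\end{itemize}
All weights are rounded down to multiples of $\eta$ and capped at $\kappa$.

The \emph{type} of the plan records $x$, the indices of the dropped blocks, the colors used, and the weight of each bidder. Its \emph{signature} records the rate, the type, and the level of each color used. The signature determines the instance of \textsc{Core} without naming any seller. Let $M$ bound the number of possible signatures whose rate lies in an interval $[z,4\kappa Lz]$, uniformly in $z>0$. This bound depends only on $p$, $\eps$ and $k$.

Draw independent uniform variables $\xi_r\in[0,\eps]$ for every rate (indexed by $h$), $\xi_\tau\in[0,\alpha]$ for every type $\tau$, and $\xi_{\chi,\ell}\in[0,\alpha]$ for every color $\chi$ and level $\ell$. The \emph{noise} of a plan $(H,r)$ of type $\tau$ is
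\[
\xi_r+\xi_\tau+\sum_{i\in H}\xi_{\operatorname{color}(i),\hat c_i}\ \le\ \eps+(k+1)\alpha\ \le\ 2\eps .
\]
It depends only on the signature. The \emph{priority} of a plan is $\ln b$ plus its noise.

\mech{\textsc{Propose}$(c)$}{
\item Run \textsc{Split}, and run \textsc{Greedy}$(r)$ for every rate $r$.
\item Select the plan $(H,r)$ of highest priority, breaking ties by a fixed order on plans. If its score is zero or its instance violates \eqref{eq:supply}, propose nobody.
\item Run \textsc{Core} on its instance, obtaining winners $A$ and prices $\pi$.
\item Propose the winning members of $H$ at their prices $\pi_i$. If bidder 0 wins, propose each member of $D\setminus Y$ at $\eta'$. Propose the longest prefix of $X^\circ$ whose total price is at most $1-\pi(A)$, at the prices from \textsc{Greedy}$(r)$.}

All random choices are made in advance, independently of the bids. The proposed set is independent by the choice of $Y$. The offers total at most 1, since $|D|\eta'\le\eta\le\pi_0$ when bidder 0 wins. So \textsc{Propose} is a proposal rule. Our mechanism, \textsc{Random-Extendible}, is its filter.

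It remains to show that the filter rarely removes anyone and that the proposed set is valuable. Call $c'$ a \emph{neighbor} of $c$ if it is obtained by lowering the bid of one small seller.

\begin{lemma}\label{lem:sens}
Let $c'$ be a neighbor of $c$, and let $\zeta=8\kappa L/\Delta$. If a plan has score at least $V/(4\kappa)$ at $c$ or at $c'$, then its rate lies in $[V/(4\kappa),LV]$, and its values of $\ln b$ at the two profiles differ by at most $\zeta$.
\end{lemma}
\begin{proof}
First we show that a plan with positive depth at either profile has $r\le LV$. At either profile, a prefix of $X_r$ with total price at most 1 is feasible for the true costs once the deviating seller is removed. By \eqref{eq:small}, its $F$-marginal over $D$ is at most $2V$. If all of $X_r$ has price at most 1, then \eqref{eq:valid} gives $\kappa r\le V+kV+2\kappa V$. Otherwise the longest such prefix has marginal more than $r-V/g$, so $r\le3V$. In both cases $r\le LV$.

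Each seller answers at most one offer in a run. A run at one profile can therefore be reproduced at the other by also forcing the deviating seller. So depths differ by at most 1, and scores differ by at most $LV/\Delta$. Relative to a score of at least $V/(4\kappa)$, this is at most $\zeta/2\le\frac12$, which gives the bound on $\ln b$. Finally, $r\ge b$.
\end{proof}

\begin{lemma}\label{lem:stable}
Fix $k$, $Z$ and the colors so that $\mathcal E$ holds. With probability at least $1-2\eps$ over the noise, the following is true. If $(H,r)$ is selected at $c$, and $c'$ is obtained by lowering the bid of any one member of $X_r$, then the plan selected at $c'$ has the same signature.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:good} and \ref{lem:sens}, the plan selected at $c$ or at any neighbor has score at least $e^{-2\eps-\zeta}V/(2\kappa)\ge V/(4\kappa)$ there. So Lemma \ref{lem:sens} applies to it, and we consider only rates in $[V/(4\kappa),LV]$.

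Let $B_r$ be the largest value of $\ln b$ at $c$ among plans of rate $r$. Let $C_\sigma$ be the largest priority at $c$ among plans of signature $\sigma$. Ignore values equal to $-\infty$. Consider two events:
\begin{itemize}
\item[(a)] the numbers $B_r+\xi_r$ differ pairwise by more than $(k+1)\alpha+2\zeta$;
\item[(b)] for distinct signatures with the same rate, the numbers $C_\sigma$ differ by more than $2\zeta$.
\end{itemize}
Each event involves at most $M^2/2$ pairs, and $2\zeta\le\eps\alpha/M^2$. Event (a) fails with probability at most $M^2(k+2)\alpha/\eps\le\eps$. For a pair in (b), some variable that is uniform on $[0,\alpha]$ appears in exactly one of the two noises. So (b) fails with probability at most $2\zeta M^2/\alpha\le\eps$.

Assume both events. Let $\Pi$ and $\Pi'$ be the plans selected at $c$ and $c'$, with rates $r$ and $r'$. By (a), $r$ maximizes $B_r+\xi_r$. The plan attaining $B_r$ has priority at least $B_r+\xi_r-\zeta$ at $c'$. The priority of $\Pi'$ at $c'$ is at most $B_{r'}+\xi_{r'}+\zeta+(k+1)\alpha$. So (a) gives $r'=r$.

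The deviating seller accepted his offer in \textsc{Greedy}$(r)$, so $X_r$ is the same at both profiles. Every plan of rate $r$ therefore keeps its signature and its noise. Since $\Pi'$ has priority at least that of $\Pi$ at $c'$, its priority at $c$ is within $2\zeta$ of the highest one. By (b), the two signatures are equal.
\end{proof}

\begin{lemma}\label{lem:survive}
When the conclusion of Lemma \ref{lem:stable} holds, every proposed seller passes the filter, whatever the random choices of \textsc{Core}.
\end{lemma}
\begin{proof}
Every offer is at least the bid of its recipient. It suffices to show that a proposed seller $i$ receives the same offer after lowering his bid.

If $i\in D$, nothing changes, because his bid is used only in the test $c_i\le\eta'$.

If $i\in H$, no greedy run, depth or type changes. If his level drops, the priorities of all plans containing him rise by the same amount, which is at least $\eta/\kappa-\alpha\ge0$. The other priorities stay the same. So the same plan is selected, and his price is unchanged because \textsc{Core} is rigid.

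If $i\in X^\circ$, then $X_r$ and the selected signature are unchanged. Hence so are $X^\circ$, the outcome of \textsc{Core}, and the proposed prefix.
\end{proof}

\begin{lemma}\label{lem:value}
On $\mathcal E$, for any noise, the proposed set $W$ satisfies
\[
\E[v(W)]\ge e^{-5\eps}(1-3\sqrt\eps)V/R-\eps V,
\]
where the expectation is over the random choices of \textsc{Core}.
\end{lemma}
\begin{proof}
The score of the selected plan $(H,r)$ is within a factor $e^{2\eps}$ of the largest score. So the plan is valid for $X_r$, and $r\ge V/(4\kappa)$. By \eqref{eq:small}, each price in $X_r$ is at most $4\kappa/g\le\eta$, so each block has total price at most $2\eta$. Likewise $\theta/r\le\eta$.

We check \eqref{eq:supply}. It is immediate if $x=1$ or some weight equals $\kappa$. Otherwise let $x_0=F(X_r\mid D)/r$ be the total price of $X_r$. At most $pk$ blocks are dropped, so $x_0<2$ and
\[
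x\ge x_0-(2pk+1)\eta,\qquad w(J)\ge\frac{F(D)+F(H\mid D\cup X_r)}{r}-(pk+k+1)\eta .
\]
By \eqref{eq:valid}, $w(J)+\kappa x\ge\kappa+\eps-4\kappa^2k\eta=\kappa$.

Order the sellers as $D$, then $X_r$, then $H$ by color. In this order, a member of $D$ has $F$-marginal $\theta$, a member of $X_r$ has $r$ times his price, and a member of $H$ has at least $r$ times his weight. The proposed prefix is either all of $X^\circ$ or falls short of $1-\pi(A)$ by less than one price. Therefore
\[
v(W)\ge F(W)\ge r\bigl(w(A)+\min\{x,1-\pi(A)\}\bigr)-V/g .
\]
The bidders' total cost is $\hat c(H)+\eta$. Theorem \ref{thm:core} gives $\E[v(W)]\ge e^{-\eps}b(H,r)-\eps V$, and Lemma \ref{lem:good} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Fix an integer $p\ge1$ and $\eps_0>0$. For monotone submodular valuations and $p$-extendible constraints, there is a universally truthful, individually rational and budget feasible mechanism whose winners are always independent and whose approximation ratio is at most
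\[
(p+1)e^{1/(p+1)}+\eps_0 .
\]
Given value and independence oracles, it runs in time polynomial in $n$, with an exponent that depends on $p$ and $\eps_0$.
\end{theorem}
\begin{proof}
We use \textsc{Random-Extendible}. Lemma \ref{lem:filter} gives the incentive, budget and independence properties for every outcome of the random choices, including those outside the good events. By Lemmas \ref{lem:split} and \ref{lem:stable}--\ref{lem:value}, the expected value of the winners is at least
\[
(1-4\sqrt\eps)(1-2\eps)\bigl(e^{-5\eps}(1-3\sqrt\eps)/R-\eps\bigr)V .
\]
This is at least $V/(R+\eps_0)$ for small enough $\eps$.

The numbers $k$, $\Delta$, $g$ and $1/\eta'$ are bounded in terms of $p$ and $\eps$. The function $F$ is evaluated only on sets with at most $g^2$ sampled sellers, so each evaluation takes a constant number of value queries. There are $O(n^k\log n)$ plans. For each plan, the depth takes $O(n^\Delta)$ greedy runs and the set $Y$ takes $O(n^{pk})$ independence queries. The instance of \textsc{Core} has constant size. Finally, the grid has $O(n)$ points, so the filter makes $O(n^2)$ calls to \textsc{Propose}.
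\end{proof}

To compute the payment of a winner $i$, run \textsc{Propose} once for each grid value of his bid, keeping the other bids and the random choices fixed. His payment is the largest grid value at which he passes the filter. This also takes polynomial time.

The ratio in the theorem is below $p+2+0.6/(p+1)$ when $\eps_0$ is small enough, because $e^z<1+z+0.6z^2$ for $0<z\le\frac12$. It therefore exceeds the query lower bound $p+\frac12$ of \cite{FHK} by less than $1.8$ for every $p$. We do not know the optimal additive term.

\section{Application to Hiring with Quotas and Matching Constraints}\label{sec:app}
Chen, Gravin and Lu \cite{CGL} consider items of several types, of which at most one per type may be bought. Jalaly and Tardos \cite{JT} consider workers and tasks joined by a bipartite graph, and treat the requirement that each hired worker receive a distinct task when every task has a fixed value. Theorem \ref{thm:main} allows these constraints with an arbitrary monotone submodular valuation, at the price of a larger ratio than the specialized results.

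\paragraph{Hiring workers.}
Upper quotas on disjoint or nested groups of workers define a laminar matroid. The sets of workers that can be assigned to distinct tasks form a transversal matroid. Since $2\sqrt e<3.298$, the case $p=1$ gives the following.

\begin{corollary}
Under either of these constraints, every monotone submodular valuation of the hired workers admits a polynomial time, universally truthful, budget feasible mechanism with ratio $3.30$.
\end{corollary}

\paragraph{Buying a matching.}
In the matching model of Singer \cite{Sin10}, each edge of a graph belongs to a different seller, and the purchased edges must form a matching. This system is 2-extendible. So is the system obtained by imposing the two hiring constraints above at the same time. Since $3e^{1/3}<4.187$, we obtain the following.

\begin{corollary}
For monotone submodular valuations, there is a polynomial time, universally truthful, budget feasible mechanism with ratio $4.19$ for buying a matching, and for hiring under laminar quotas together with the assignment constraint.
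\end{corollary}

\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem{ABM} G. Amanatidis, G. Birmpas and E. Markakis. Coverage, matching, and beyond: new results on budgeted mechanism design. WINE 2016.
\bibitem{AKS} G. Amanatidis, P. Kleer and G. Sch\"afer. Budget-feasible mechanism design for non-monotone submodular objectives: offline and online. \emph{Math. Oper. Res.} 47(3), 2022.
\bibitem{BV} A. Badanidiyuru and J. Vondr\'ak. Fast algorithms for maximizing submodular functions. SODA 2014.
\bibitem{BGGST} E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin and X. Tan. Deterministic budget-feasible clock auctions. SODA 2022.
\bibitem{CGL} N. Chen, N. Gravin and P. Lu. On the approximability of budget feasible mechanisms. SODA 2011.
\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. STOC 2009.
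\bibitem{FHK} M. Feldman, C. Harshaw and A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. COLT 2017.
\bibitem{Comp} From compensation design to budget-feasible mechanisms. Preprint, 2026. Cited from memory.
\bibitem{GH} A. Goldberg and J. Hartline. Competitiveness via consensus. SODA 2003.
\bibitem{GJLZ} N. Gravin, Y. Jin, P. Lu and C. Zhang. Optimal budget-feasible mechanisms for additive valuations. \emph{ACM Trans. Econ. Comput.} 8(4), 2020.
\bibitem{HL} K. Han and P. Lu. Improved budget-feasible mechanisms for submodular valuations: beating 4 deterministically in linear time. arXiv:2612.47310, 2026.
\bibitem{HWHC} K. Han, Y. Wu, H. Huang and S. Cui. Triple Eagle: simple, fast and practical budget-feasible mechanisms. NeurIPS 2023.
\bibitem{JT} P. Jalaly and \'E. Tardos. Simple and efficient budget feasible mechanisms for monotone submodular valuations. arXiv:1703.10681; \emph{ACM Trans. Econ. Comput.} 9(1), 2021.
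\bibitem{KMVV} R. Kumar, B. Moseley, S. Vassilvitskii and A. Vattani. Fast greedy algorithms in MapReduce and streaming. SPAA 2013.
\bibitem{LMSZ} S. Leonardi, G. Monaco, P. Sankowski and Q. Zhang. Budget feasible mechanisms on matroids. IPCO 2017.
\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{Mes} J. Mestre. Greedy in approximation algorithms. ESA 2006.
\bibitem{Mye} R. Myerson. Optimal auction design. \emph{Math. Oper. Res.} 6(1), 1981.
\bibitem{Sin10} Y. Singer. Budget feasible mechanisms. FOCS 2010.
\end{thebibliography}

\appendix
\section{Deferred Proof of Lemma \ref{lem:last}}\label{app}
Let $\psi_1(u)=\frac12e^{u/2}$ and $\psi_2(u)=\frac12+\frac38u$. Both functions are increasing and convex, and both satisfy
\begin{equation}\label{eq:psi}
\psi(0)=\tfrac12,\qquad\psi(1)\le\tfrac78,\qquad\psi(2)\le\tfrac32 .
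\end{equation}
We must show $\E[K]\ge\psi_1(U)$, and also $\E[K]\ge\psi_2(U)$ when $x'=0$.

\begin{proof}
If $a=0$ or $d=0$, then $a+d=1$, $K=1$ and $U\le1$, so both bounds hold. Assume $a,d>0$, and let $s=a+d=1+\delta$.

\emph{Reduction to pairs.} Let $z=a-c_t\in[0,a]$. For $i\in T$ let
\[
\lambda_i=\frac{w_i}{\rho d},\qquad z_i=d\Bigl(1-\frac{\rho c_i}{w_i}\Bigr)\in[0,d],\qquad K_i=a\,\mathbf 1[t\in A]+d\,\mathbf 1[i\in A].
\]
For the filler let $\lambda_*=x'/(\rho d)$ and $z_*=d$. Let $K_*=d$ if $t$ refuses, and $K_*=1+Q$ if he accepts. With sums over $T\cup\{*\}$, we have $\sum\lambda_i=1$ and $U=\sum\lambda_i(z+z_i)$.

The unspent budget is at least $\lambda_*d$ if $t$ refuses, and at least $\lambda_*(1-a+Q)$ if he accepts. Neither amount exceeds $x'/\rho$, so $K\ge\sum\lambda_iK_i$. By Jensen's inequality, it suffices to prove $\E[K_i]\ge\psi(z+z_i)$ for $i\in T$ and both functions $\psi$, and $\E[K_*]\ge\psi_1(z+d)$.

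If $\delta>0$, then $Q$ has an atom of mass $1-d$ at 0, an atom of mass $1-a$ at $\delta$, and density 1 in between. If $\delta=0$, then $Q=0$. Bidder $t$ wins exactly when $Q\le z$. A bidder $i\in T$ wins whenever $\delta-Q\le z_i$, and also whenever $t$ refuses.

\emph{A bidder $i\in T$.} Let $m=\min\{a,d\}$ and $u=z+z_i\le s$. If $z<\delta$, then $\Pr[t\in A]=1-d+z$. Otherwise $\Pr[t\in A]=1$, and $mz\le ad$. In both cases
\[
a\Pr[t\in A]\ge a(1-d)+mz .
\]
In the same way, $d\Pr[i\in A]\ge d(1-a)+mz_i$. Adding these gives
\[
\E[K_i]\ge s-2ad+mu=\Phi+m(u-\delta),\qquad\text{where }\Phi=(1-m)(s-m)+m^2 .
\]
Moreover, at least one of $t$ and $i$ always wins. The one whose coefficient in $K_i$ is $\max\{a,d\}=s-m$ wins with probability at least $1-m$. So $\E[K_i]\ge\Phi$ as well, and therefore
\[
\E[K_i]\ge\Phi+m(u-\delta)^+ .
\]
Minimizing over $m$ gives
\[
\Phi=s-(1+s)m+2m^2\ge\frac12+\frac\delta2-\frac{\delta^2}8,\qquad \Phi+m\ge s-\frac{s^2}8 .
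\]
The two lower bounds are concave on $\delta\in[0,1]$ and $s\in[1,2]$, with endpoint values $\frac12,\frac78$ and $\frac78,\frac32$. By \eqref{eq:psi} and convexity, $\Phi\ge\psi(\delta)$ and $\Phi+m\ge\psi(s)$. The inequality $\E[K_i]\ge\psi(u)$ now follows from monotonicity of $\psi$ when $u\le\delta$, and from convexity when $\delta\le u\le s$.

\emph{The filler.} Define
\[
G(d,z)=d+(1-d)^2+(1-d)z+z^2/2 .
\]
If $z<\delta$, integrating $K_*=d+(1-d+Q)\mathbf 1[Q\le z]$ gives $\E[K_*]=G(d,z)$. If $z\ge\delta$, then $t$ always accepts, and
\[
\E[K_*]=1+d\delta-\delta^2/2\ge1+\delta^2/2=G(1,\delta),
\]
while $z+d\le1+\delta$. So it is enough to prove $G(d,z)\ge\psi_1(d+z)$ for all $d,z\in[0,1]$.

On $[0,2]$ we have $\psi_1(u)\le0.5+0.25u+0.09u^2$, because $e^h\le1+h+0.72h^2$ on $[0,1]$. Hence
\[
G(d,z)-\psi_1(d+z)\ge0.41z^2+(0.75-1.18d)z+(0.5-1.25d+0.91d^2).
\]
The discriminant of this quadratic in $z$ is $-0.1(d-1.4)^2-0.0615<0$, so the quadratic is positive.
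\end{proof}

\end{document}
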